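# Equal Exposure and Exact Decisions: The Optimal Revealment of Monotone Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The revealment of a protocol that evaluates a Boolean function is the largest probability with which any one input bit is read. In 2005, Benjamini, Schramm and Wilson showed that the smallest revealment of a zero-error protocol for a balanced monotone function of $n$ bits lies between $\Omega(n^{-1/3})$ and $O(n^{-1/3}\log n)$. We close this gap: the answer is $\Theta(n^{-1/3})$. Our construction satisfies relaxed forms of the fair privacy and need-to-know principles of Rastegarpanah, Crovella and Gummadi. For every odd $n$ it gives an exactly balanced, cyclically symmetric function. All of its bits are read with the same probability, and the expected number read is within a constant factor of the size of the smallest certificate. We also show that the lower bound of O'Donnell, Saks, Schramm and Servedio on the average-case query complexity of monotone transitive functions is tight up to a constant factor, including for biased inputs.

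## 1 Introduction

A decision system that collects personal data places a burden on the people it questions. Rastegarpanah, Crovella and Gummadi [1] proposed two principles for this burden. *Fair privacy* asks that everybody bear the same cost of disclosure. *Need-to-know* asks that nothing be collected beyond what the decision requires. They showed that an optimal classifier cannot in general respect both while being equally accurate for everybody.

In their setting each person receives a separate decision. We carry the principles over to a decision that is shared. Suppose that each of $n$ people holds a private yes-or-no opinion, and that an organizer must compute the outcome of a fixed voting rule by questioning people one at a time. The rule should favor neither outcome, and more support should never hurt a proposal. Under majority rule with random opinions, almost everybody must be questioned. Under a dictatorship one question suffices, but the same person always answers it. This leads to the question:

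*How small can every person's chance of being questioned be, if the announced outcome must always be correct?*

**The gap.** Benjamini, Schramm and Wilson [2] proved that somebody must be questioned with probability $\Omega(n^{-1/3})$, and they constructed a rule that achieves $O(n^{-1/3}\log n)$. To our knowledge, the logarithmic gap has remained open. Our first contribution is to remove the logarithm (Theorem 1).

**The approach.** The organizer should be able to start from any person and follow a single chain of questions, without going back to rule out other chains. We therefore look for a statistic on which all chains agree. Seat the people around a circle, and let each person point $k$ or $k+1$ seats ahead according to their opinion. These pointers never overtake each other. As a result, every cycle of pointers contains exactly the same proportion of supporters, and finding one cycle is enough.

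**Transitive rules.** Our second contribution is to show that the same statistic attains the lower bound of [3] for monotone transitive functions. This holds for critical probabilities near any prescribed $p\le 1/2$ with $np$ large (Theorem 2).

## 2 Related Work

**Fairness of inputs.** We take the two principles and the notion of predictive power from [1]. We equalize privacy cost in expectation, and we require minimality only up to a constant factor. Our positive result is therefore consistent with the incompatibility proved there.

**Low revealment.** The idea of deciding by the cycles of a random directed graph comes from [2], where the graph is a wrapped butterfly. The zero-error protocols of [2] explore from an entire layer so that no cycle is missed, and this is where their logarithms arise. Our graph makes that exploration unnecessary. Revealment also controls noise sensitivity, by a theorem of Schramm and Steif [5].

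**Lower bounds.** All lower bounds on revealment and expected cost used below are known. They come from [2], [3] and [4].

**Circle maps.** Our statistic is Poincaré's rotation number, applied to a random order-preserving map of a discrete circle. Lemma 1 is the classical argument (see [6]), included for completeness. The resulting walks are one-dimensional coalescing random walks. Controlling many trajectories through order preservation is also the idea behind monotone coupling from the past [7].

**Equitable voting.** Bartholdi et al. [8] study neutral voting rules with a transitive symmetry group and the sizes of their winning coalitions. Our rule is of this kind, but our concern is the cost of finding the winner.

## 3 Formulation and Setting

The people are the elements of $\mathbb Z_n$, and a *profile* is a vector $x\in\{0,1\}^n$. Write $\bar x$ for the profile with every bit flipped. Unless a bias is specified, profiles are uniformly random. Under *bias* $p$, the bits are independent and equal 1 with probability $p$.

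A *rule* is a function $f:\{0,1\}^n\to\{-1,1\}$. It is:

- *monotone* if $x\le y$ implies $f(x)\le f(y)$;
- *balanced* if $\Pr[f=1]=1/2$;
- *neutral* if $f(\bar x)=-f(x)$, which implies that it is balanced;
- *transitive* if it is invariant under a transitive group of permutations of the people, and *cyclic* if it is invariant under rotations of $\mathbb Z_n$.

The *critical probability* of a nonconstant monotone rule is the bias at which $\Pr[f=1]=1/2$.

A *protocol* is a randomized decision tree. Its *cost* is the expected number of people it questions.

### 3.1 Predictive Power of a Group

Following [1], the *predictive power* of $S\subseteq\mathbb Z_n$ for a function $h$ at a profile $x$ is
$$\Phi^h_S(x)=\max_c\ \Pr[h(X)=c\mid X_i=x_i\text{ for all }i\in S].$$
Thus $\Phi^h_S(x)=1$ exactly when the answers of $S$ certify the value $h(x)$.

### 3.2 The Rotation Number

Fix an integer *stride* $k\ge1$, extend $x$ periodically to $\mathbb Z$, and define
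$$F(v)=v+k+x_v .$$
The *walk* from $v$ is the sequence $v,F(v),F^2(v),\dots$ Modulo $n$, every walk eventually enters a cycle. The *share* of a cycle is the fraction of its members whose bit is 1.

**Table 1: A profile with $n=11$ and $k=3$.**

| $v$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $x_v$ | 1 | 0 | 0 | 0 | 1 | 1 | 0 | 0 | 0 | 1 | 0 |
| $F(v)\bmod 11$ | 4 | 4 | 5 | 6 | 8 | 9 | 9 | 10 | 0 | 2 | 2 |

The profile in Table 1 has two disjoint cycles, $(0,4,8)$ and $(2,5,9)$. Both have share $2/3$. The next lemma shows that such agreement is forced.

**Lemma 1.** *All cycles have the same share, denoted $\rho_k(x)$. Moreover:*

*(a) $\rho_k$ is nondecreasing in $x$ and invariant under rotations.*

*(b) Every cycle has at least $n/(k+1)$ members.*

*(c) For $t\ge1$, if $F^t(0)\le n$ then $k+\rho_k(x)\le n/t$, and if $F^t(0)\ge n$ then $k+\rho_k(x)\ge n/t$.*

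Appendix A.1 contains the proof. A cycle of $x$ is also a cycle of every profile that agrees with $x$ on its members, which gives the following.

**Corollary 1.** *The members of any one cycle have predictive power 1 for $\rho_k$.*

## 4 Desired Properties

Let $S$ be the random set of people questioned by a protocol for $f$.

### 4.1 Output Property: Exactness

The protocol is *exact* if it outputs $f(x)$ for every profile and every outcome of its random choices. In particular, it stops only when $\Phi^f_S(x)=1$.

### 4.2 Input Property: Approximate Need to Know

The protocol satisfies *need-to-know within a factor $C$* if
$$\mathbb E|S|\le C\,|T|\qquad\text{for all }x\text{ and }T\text{ with }\Phi^f_T(x)=1 .$$
The comparison is with the smallest certificate of any profile.

### 4.3 Input Property: Fair Privacy

The *exposure* of person $i$ is $\delta_i=\Pr[i\in S]$, taken over both the profile and the protocol's choices. The protocol satisfies *fair privacy* if all exposures are equal. Its *revealment* is $\delta=\max_i\delta_i$.

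Let $\delta^*(n)$ be the least revealment of an exact protocol for a balanced monotone rule on $n$ people.

## 5 The Optimal Revealment

### 5.1 The Known Lower Bound

Let $I_i$ be the probability that flipping bit $i$ changes $f$. Every exact protocol satisfies $\operatorname{Var}f\le\sum_i\delta_iI_i$ [3]. If $f$ is monotone, it also satisfies $\sum_iI_i\le(\sum_i\delta_i)^{1/2}$ [4]. For a balanced monotone rule these inequalities give $1\le\delta\sqrt{n\delta}$.

**Proposition 1** ([2, 3, 4]). *For every $n$, $\delta^*(n)\ge n^{-1/3}$.*

### 5.2 A Rule That Attains It

Let $n$ be odd. Define the *score* at stride $k$ by
$$s_k(x)=\rho_k(x)-\rho_k(\bar x).$$
Let $K$ be the largest power of two with $576K^3\le n$. Define $f_n(x)$ to be the sign of the first nonzero entry of
$$\Big(s_K(x),\ s_{K/2}(x),\ \dots,\ s_1(x),\ \sum_i(2x_i-1)\Big).\tag{1}$$
For $n<576$, the list consists of its last entry only. That entry is never zero because $n$ is odd.

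**Theorem 1.** *There is an absolute constant $C$ such that, for every odd $n$, the rule $f_n$ is monotone, neutral and cyclic, and has an exact protocol that*

1. *satisfies fair privacy, with every exposure at most $Cn^{-1/3}$; and*
2. *satisfies need-to-know within a factor $2C$.*

Appendix A.4 contains the proof. For even $n$, we can apply $f_{n-1}$ and ignore one person. Together with Proposition 1, this determines the order of $\delta^*(n)$.

**Corollary 2.** $\delta^*(n)=\Theta(n^{-1/3})$.

### 5.3 Biased Opinions

O'Donnell, Saks, Schramm and Servedio [3] proved the following. If a nonconstant monotone transitive rule has critical probability $p_c$, then every exact protocol for it has cost at least
$$\frac{n^{2/3}}{(4p_c(1-p_c))^{1/3}}\tag{2}$$
under bias $p_c$. We show that the dependence on both parameters is correct.

**Theorem 2.** *Let $0<p\le1/2$ with $np$ sufficiently large. There is a monotone cyclic rule whose critical probability satisfies $p_c=(1+o(1))p$ as $np\to\infty$, and which has an exact protocol of cost $O(n^{2/3}p^{-1/3})$ under bias $p_c$.*

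Appendix A.5 contains the proof. Exchanging zeros and ones covers $p>1/2$.

## 6 The Protocol

Algorithm 1 evaluates the list (1) from left to right and stops at its first nonzero entry. It remembers answers, so nobody is questioned twice.

**Algorithm 1: Evaluate $f_n$.**

```
choose a uniformly random person u
for k = K, K/2, ..., 1:
    follow the stride-k walk of x from u until a person repeats
    a := share of the cycle found
    follow the stride-k walk of the flipped profile from u likewise
    b := share of the cycle found, in the flipped profile
    if a ≠ b: return sign(a − b)
question everybody and return the majority
```

### 6.1 The Length of a Walk

One lap of the circle takes about $n/k$ steps. After the first lap, the walk is confined between two shifted copies of its previous lap, which lie about $k$ apart. Fresh answers would make it fluctuate by about $\sqrt{n/k}$. When $k^3$ is small compared with $n$, the supply of fresh answers must therefore end quickly.

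**Lemma 2.** *Suppose that the bias is $p$ and that $144k^3\le np(1-p)$. Let $\tau$ be the number of distinct people on the walk from a fixed start. Then $\mathbb E\tau\le4n/k$, and every event $\mathcal E$ satisfies*
$$\mathbb E[\tau\mathbf 1_{\mathcal E}]\le 12\,\frac nk\,\Pr[\mathcal E]^{5/6}.$$

### 6.2 The Frequency of Ties

Smaller strides are more expensive, so they must be needed only rarely.

**Lemma 3.** *For a uniform profile and $1\le k\le n$, we have $\Pr[s_k=0]\le26\sqrt{k^3/n}$.*

The two lemmas are proved in Appendices A.2 and A.3. Lemma 2 applies to arbitrary events, so we need no independence between different strides.

## 7 Discussion and Concluding Remarks

For balanced monotone rules, a revealment of order $n^{-1/3}$ is both necessary and sufficient for exact evaluation. For odd $n$, it can be achieved together with neutrality, cyclic symmetry, equal exposure and approximate need-to-know.

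Three questions remain. First, we have not optimized constants, and we do not know whether $n^{1/3}\delta^*(n)$ converges. Second, our upper bounds are for random profiles. They do not show that (2) is tight as a bound on worst-case randomized query complexity. Third, for rules that need not be monotone, [2] places the optimal exact revealment between $\Omega(n^{-1/2})$ and $O(n^{-1/2}\sqrt{\log n})$. Our construction does not close that gap.

## References

[1] B. Rastegarpanah, M. Crovella and K. P. Gummadi. Fair inputs and fair outputs: The incompatibility of fairness in privacy and accuracy. *UMAP Adjunct Proceedings*, 2020.

[2] I. Benjamini, O. Schramm and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.

[3] R. O'Donnell, M. Saks, O. Schramm and R. A. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

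[4] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing* 37, 2007.

[5] O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics* 171, 2010.

[6] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[7] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms* 9, 1996.

[8] L. Bartholdi, W. Hann-Caruthers, M. Josyula, O. Tamuz and L. Yariv. Equitable voting rules. *Econometrica* 89, 2021.

[9] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51, 1945.

## A Proofs

### A.1 Lemma 1

If $u<v$, then $F(u)\le u+k+1\le v+k\le F(v)$. Hence $F$ is nondecreasing. It also satisfies $F(v+n)=F(v)+n$. For $0\le v\le n$ and all $t$, it follows that
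$$F^t(0)\le F^t(v)\le F^t(0)+n.\tag{3}$$
Suppose that $v$ lies on a cycle with $\ell$ members, $a$ of which have bit 1. Each traversal advances the walk by $k\ell+a$, so $F^t(v)/t\to k+a/\ell$. By (3), all cycles have the same share, and
$$k+\rho_k(x)=\lim_{t\to\infty}F^t(0)/t.\tag{4}$$

(a) If $x\le y$, the corresponding maps satisfy $F_x\le F_y$ pointwise. Both are nondecreasing, so induction gives $F_x^t(0)\le F_y^t(0)$. Now apply (4). Rotating a profile rotates its cycles and preserves their shares.

(b) The displacement $k\ell+a$ is a positive multiple of $n$ and is at most $(k+1)\ell$.

(c) If $F^t(0)\le n$, then induction gives $F^{jt}(0)\le jn$ for all $j$. Now apply (4). The other inequality is proved in the same way. $\square$

### A.2 Lemma 2

We use the standard estimate
$$\max_j\Pr[\operatorname{Bin}(m,p)=j]\le\frac1{\sqrt{mp(1-p)}}.\tag{5}$$
It follows by Fourier inversion, since the characteristic function has modulus at most $\exp(-2mp(1-p)\theta^2/\pi^2)$ on $[-\pi,\pi]$.

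Let $v_0,v_1,\dots$ be the walk in $\mathbb Z$. Then $\tau$ is the first time at which a residue modulo $n$ repeats. Each step before time $\tau$ reads a new bit. We may therefore take independent $p$-biased bits $\xi_0,\xi_1,\dots$ with $x_{v_t}=\xi_t$ for all $t<\tau$. The event $\{\tau>t\}$ is determined by $\xi_0,\dots,\xi_{t-1}$.

Put $m=\lfloor n/(k+1)\rfloor$, so that $n/(4k)\le m\le n/k$. Fix $t\ge n/k$, and condition on values of $\xi_0,\dots,\xi_{t-1}$ for which $\tau>t$. These values determine $v_0,\dots,v_t$. Since $v_t-n\ge v_0$, there is an index $s<t$ with
$$v_s\le v_t-n<v_{s+1}.$$
Steps have length at most $k+1$, so $t-s\ge m$. In particular, $v_{s+m}$ is already determined. Applying the nondecreasing map $F^m$ gives
$$v_{s+m}\le v_{t+m}-n\le v_{s+m+1}\le v_{s+m}+k+1.$$

If $\tau>t+m$, then $v_{t+m}=v_t+km+\xi_t+\dots+\xi_{t+m-1}$. This sum of $m$ fresh bits must therefore belong to a fixed set of $k+2$ integers. By (5),
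$$\Pr[\tau>t+m\mid\xi_0,\dots,\xi_{t-1}]\le\frac{k+2}{\sqrt{mp(1-p)}}\le6\sqrt{\frac{k^3}{np(1-p)}}\le\frac12 .$$
Iterating from $t=\lceil n/k\rceil\le2n/k$, we obtain $\Pr[\tau>(j+2)n/k]\le2^{-j}$ for all integers $j\ge0$.

Writing $\varepsilon=\Pr[\mathcal E]$, we conclude that
$$\mathbb E[\tau\mathbf 1_{\mathcal E}]\le\frac nk\Big(2\varepsilon+\sum_{j\ge0}\min(\varepsilon,2^{-j})\Big).$$
For $\varepsilon=1$, the right side is $4n/k$. For general $\varepsilon$, use $\min(\varepsilon,2^{-j})\le\varepsilon^{5/6}2^{-j/6}$ and $\sum_j2^{-j/6}<10$. $\square$

### A.3 Lemma 3

Let $(A_i)$ and $(B_j)$ be the walks of $x$ and $\bar x$ from 0. Define
$$N_A=\max\{i:A_i\le n\},\qquad N_B=\max\{j:B_j\le n\}.$$
By Lemma 1(c), $N_A\le n/(k+\rho_k(x))\le N_A+1$, and likewise for $N_B$ and $\bar x$. Hence
$$s_k(x)=0\quad\Longrightarrow\quad N_A-N_B\in\{-1,0,1\}.\tag{6}$$

**Random signs.** Let $0=\mu_0<\dots<\mu_h\le n$ be the sites in $[0,n]$ visited by both walks. For $r<h$, let $d_r$ be the number of steps that $A$ takes from $\mu_r$ to $\mu_{r+1}$, minus the number that $B$ takes. Then
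$$N_A-N_B=\sum_{r<h}d_r+e,$$
where $e$ is the contribution of the steps after $\mu_h$. Let $U$ be the number of nonzero $d_r$.

Flipping all bits in $[\mu_r,\mu_{r+1})$ exchanges the two walks on that stretch. This negates $d_r$ and preserves the common sites, the other differences, and $e$. These $h$ flips partition the profiles with given common sites into classes of size $2^h$. Within each class, $U$ and $e$ are constant, and the nonzero $d_r$ have independent uniform signs.

The Littlewood–Offord inequality [9] states that a sum of $U$ nonzero reals with independent uniform signs takes any given value with probability at most $2^{-U}\binom U{\lfloor U/2\rfloor}$. This is at most $(1+U)^{-1/2}$. By (6),
$$\Pr[s_k=0]\le3\,\mathbb E(1+U)^{-1/2}.\tag{7}$$

**Many nonzero differences.** The variable $U$ depends only on the bits in $[0,n)$. To estimate it, we may replace the periodic extension of $x$ by independent bits at all nonnegative integers.

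Explore both walks together, starting from $i=j=0$. In one *move*, advance the walk that is behind, or advance both if $A_i=B_j$. Every common site then occurs as a state with $A_i=B_j$. By induction, $|A_i-B_j|\le k$ throughout. Each move reads the bit at $\min(A_i,B_j)$, and this minimum increases by between 1 and $k$. Successive moves therefore read independent uniform bits.

Put $q=2k+1$ and
$$Y=2(A_i-B_j)-q(i-j).$$
A move that reads the bit $\xi$ changes $Y$ by $2\xi-1$ if one walk advances, and by $2(2\xi-1)$ if both advance. Since $q$ is odd and $|A_i-B_j|\le k$, we have $q\mid Y$ exactly when $A_i=B_j$. Thus $Y$ is a martingale that takes steps $\pm2$ from multiples of $q$ and steps $\pm1$ elsewhere. As $q\ge3$, it never jumps over a multiple of $q$.

Call a move a *crossing* if it ends at a multiple of $q$ different from the multiple visited most recently. At a common site, $Y=-q(i-j)$. Each crossing therefore completes a stretch with $d_r\ne0$.

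Condition on any history, and let $y$ be the multiple of $q$ visited most recently. Up to and including the next crossing, $|Y-y|\le q$. Each move increases the conditional expectation of $(Y-y)^2$ by at least 1. By optional stopping, the expected wait for the crossing is at most $q^2$. By Markov's inequality, the next $2q^2$ moves contain a crossing with conditional probability at least $1/2$.

Every common site reached in the first $\lfloor n/k\rfloor$ moves is at most $n$. Hence $U$ stochastically dominates $\operatorname{Bin}(R,1/2)$, where
$$R=\Big\lfloor\frac{\lfloor n/k\rfloor}{2q^2}\Big\rfloor,\qquad R+1\ge\frac n{36k^3}.$$
We have $\mathbb E[(1+\operatorname{Bin}(R,1/2))^{-1}]\le2/(R+1)$. Jensen's inequality and (7) now give
$$\Pr[s_k=0]\le3\sqrt{72k^3/n}\le26\sqrt{k^3/n}.\qquad\square$$

### A.4 Theorem 1

**The rule.** By Lemma 1(a), every entry of (1) is nondecreasing in $x$ and invariant under rotations. Every entry also changes sign when $x$ is replaced by $\bar x$. The sign of the first nonzero entry of a vector is a nondecreasing function of that vector. Hence $f_n$ is monotone, cyclic and neutral. Algorithm 1 is exact by Corollary 1.

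**The cost.** If $n<576$, the cost is $n\le9n^{2/3}$. Otherwise $n^{1/3}/17\le K\le n^{1/3}/8$, and Lemma 2 applies with $p=1/2$ to every stride used, for both $x$ and $\bar x$. There are three contributions.

- The two walks at stride $K$ cost at most $8n/K\le136n^{2/3}$.
- A stride $k<K$ is used only if $s_{2k}=0$. By Lemma 3, this has probability at most $74\sqrt{k^3/n}$. By Lemma 2, the stride contributes at most
$$24\,\frac nk\Big(74\sqrt{k^3/n}\Big)^{5/6}=O\big(n^{7/12}k^{1/4}\big).$$
Summing over powers of two below $K$ gives $O(n^{7/12}K^{1/4})=O(n^{2/3})$.
- Everybody is questioned in the last line only if $s_1=0$. This contributes at most $26\sqrt n$.

Thus $\mathbb E|S|\le Cn^{2/3}$ for an absolute constant $C$.

**Fair privacy.** Rotating both the profile and the starting person preserves their joint distribution and rotates $S$. All exposures are therefore equal to $\mathbb E|S|/n\le Cn^{-1/3}$.

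**Need-to-know.** Suppose that $\Phi^{f_n}_T(x)=1$. It suffices to show that $|T|\ge n^{2/3}/2$. By neutrality, assume that $f_n(x)=1$. Let $y$ agree with $x$ on $T$ and be zero elsewhere. Then $f_n(y)=1$.

If $n<576$, this forces $|T|>n/2$. Otherwise it forces $\rho_K(y)\ge\rho_K(\bar y)$. The profile $y$ has at most $|T|$ ones, so Lemma 1(b) gives
$$\rho_K(y)\le\frac{|T|(K+1)}n,\qquad\rho_K(\bar y)\ge1-\frac{|T|(K+1)}n.$$
Hence $|T|\ge n/(2K+2)\ge n/(4K)\ge2n^{2/3}$. $\square$

### A.5 Theorem 2

Take $k=\lfloor(np/432)^{1/3}\rfloor$, and let $g(x)=1$ exactly when $\rho_k(x)>p$. This rule is nonconstant, and it is monotone and cyclic by Lemma 1.

Put $t=\lceil n/(k+p)\rceil$, so that $n/t\le k+p<n/(t-1)$. The walk from 0 reads fresh bits as long as it is below $n$. Extend those bits to an independent sequence $\xi_0,\xi_1,\dots$ with the same bias. Lemma 1(c) gives two implications:
$$\sum_{r<t}\xi_r\le n-kt\ \Longrightarrow\ F^t(0)\le n\ \Longrightarrow\ g=-1,$$
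$$\sum_{r<t-1}\xi_r\ge n-k(t-1)\ \Longrightarrow\ F^{t-1}(0)\ge n\ \Longrightarrow\ g=1.$$
Both thresholds equal $pt+O(k)$, while $pt=\Theta(k^2)\to\infty$.

Fix $0<\eta<1$. By Chebyshev's inequality, the first hypothesis holds with probability $1-o(1)$ under bias $(1-\eta)p$. The second holds with probability $1-o(1)$ under bias $(1+\eta)p$. Therefore $p_c=(1+o(1))p$.

For large $np$, it follows that $np_c(1-p_c)\ge np/3\ge144k^3$. Following one walk until a person repeats determines $g$ exactly. By Lemma 2, its cost under bias $p_c$ is at most $4n/k=O(n^{2/3}p^{-1/3})$. $\square$
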